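# When a Small External Study Suffices: Sharp Discovery Limits for Screened Mendelian Randomization with Independent Gaussian Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) is often applied only to exposure–outcome pairs that have passed an association screen. Jia and Chen recently gave a test that stays valid whatever the screen, at the price of an external association study. Their test loses its local power when the external sample size $m$ is small relative to the main sample size $n$. We determine how far this requirement can be lowered when $k$ screened pairs are analyzed together and the false discovery proportion is controlled with probability tending to one. We assume independent pairs with exactly Gaussian summary statistics of known covariance, and we evaluate power under a fixed population with light-tailed effects as $k\to\infty$ and $m/n\to0$. If validity is required under arbitrary pair-specific screens, no procedure can report a positive fraction of the pairs when $m=O(n/\sqrt k)$. Above this size, the optimal fraction is a staircase with steps at $m\asymp nk^{-1/2},nk^{-1/4},nk^{-1/6},\ldots$, and we compute its heights from Christoffel functions. One procedure, valid for every $k$, attains all the steps, apart from at most one exceptional nominal level per step. If the screens are known to be two-sided significance tests at unknown thresholds, then $m\gg n/k$ suffices to match a population oracle whenever the thresholds in fact coincide, with the same exception. This order cannot be reduced in general.

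## 1 Introduction

Separating causal effects from confounded associations is a main task of observational biomedical research. Mendelian randomization (MR) approaches it by treating genetic variants as instruments [1], and large phenotype collections now allow MR to be run on thousands of exposure–outcome pairs [2]. The pairs that receive an MR analysis are often those whose observational association attracted attention. The rule by which they were chosen may be unrecorded, and it may differ from one pair to the next.

Jia and Chen [3] showed that such screening invalidates the conventional MR test, because the association estimate and the MR estimate have correlated errors. They repaired the test by subtracting the correlated component, which they estimate with an independent association study. The repair needs no knowledge of the screen. Its cost is extra variance proportional to $n/m$, where $n$ and $m$ are the sizes of the main and external studies.

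This cost is serious when the main study is a biobank and the only comparable cohort is much smaller. As $m/n\to0$, the local power of the corrected test falls to its nominal level. Exploratory studies, however, involve many pairs, and their aim is a list with few false entries. An external study that says almost nothing about any one pair may still show that most pairs on a list are causal. We ask how small the study can be and still do so.

Several lines of work are related. Conditional selective inference needs no external data, but it needs the selection event [4, 5]. Tweedie's formula learns selection bias from the unscreened collection of statistics [6]. Replication studies have been pooled to identify a common publication rule [7] and to assess replicability under a stated selection model [8]. Closest to our purpose, Ling, Li, Guan, and Ignatiadis [9] pool noisy bias estimates across many parameters to shorten confidence intervals. They model the biases as draws from one distribution that does not depend on the target parameters. An unknown screen can place the largest biases on exactly the null pairs, so we cannot make this assumption. Our problem is also connected to two-sample multiple testing with auxiliary statistics [10], and to counting nonnull effects that are too weak to be located [11, 12]. To our knowledge, none of this work determines the attainable number of discoveries as the relative size of the second sample vanishes.

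In this paper, we determine that number to first order. We treat the Gaussian approximation of [3] as exact, take $k$ independent pairs, and require control of the false discovery proportion under every collection of screens. Power is evaluated under a fixed population with light-tailed effects. The external study reveals the $j$th conditional moment of the causal effects only when $k(m/n)^j\to\infty$. A valid procedure must therefore allow for the largest null proportion that is compatible with the revealed moments. This yields a bound on the discovery fraction that can rise only at $m\asymp nk^{-1/(2d)}$, $d=1,2,\ldots$, and is zero up to the first of these sizes. The proof combines the classical extremal property of Christoffel functions [13] with moment matching for Gaussian mixtures [14, 15]. The link between moment order and sample size at low signal strength is familiar from multi-reference alignment [16].

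We then show that the bound is sharp, except possibly at one nominal level per step. Following the localization idea of Ignatiadis and Wager [17], we construct a procedure that is valid for every $k$ and attains the bound without knowing the population. The external sample size of [3] can thus be reduced by any factor $o(\sqrt k)$ while retaining a positive discovery fraction in suitable populations, but not by a factor of order $\sqrt k$. We also show that the staircase is the price of allowing arbitrary screens. If validity is needed only under significance thresholds, and the true threshold is common to all pairs, the critical size for matching an oracle is $n/k$.

Section 2 formulates the problem. Section 3 gives the bound on discoveries, and Section 4 gives the procedure that attains it. Section 5 treats significance thresholds, and Section 6 discusses the scope of the results. The proofs are in the appendices.

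## 2 The Problem with a Small External Study

### 2.1 Screened pairs and the inferential target

For pair $i$, let $T_i$ be the association $z$-score, $W_i$ the MR $z$-score, and $Z_i$ the association $z$-score in the external study. Before screening, the first-order approximation of [3] is

$$
T_i=\mu_i+\xi_i,\qquad W_i=\theta_i+\rho\xi_i+\sigma\zeta_i,\qquad Z_i=\kappa\mu_i+\varepsilon_i, \tag{1}
$$

where $\sigma^2=1-\rho^2$ and $\kappa=\sqrt{m/n}$. Here $\mu_i$ is the standardized population association and $\theta_i$ is the standardized causal effect. Pair $i$ is null if $\theta_i=0$.

**Assumption 1 (Gaussian screened experiment).**

- (A1) The errors $\xi_i,\zeta_i,\varepsilon_i$, $i=1,\ldots,k$, are independent standard normal variables. The constants $\kappa>0$ and $0<|\rho|<1$ are known.
- (A2) We observe $(T_i,W_i,Z_i)$ conditionally on $T_i\in A_i$, where the unknown screen $A_i$ is a finite union of intervals of positive length.

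A *configuration* is a list $\psi=(\mu_i,\theta_i,A_i)_{i\le k}$. Let $\Psi_{\rm all}$ be the class of all configurations. Let $\Psi_{\rm thr}$ be the subclass with $A_i=\{t:|t|>c_i\}$ for some $c_1,\ldots,c_k\ge0$.

A procedure, possibly randomized, reports $R$ pairs, of which $V$ are null. For $a,\delta\in(0,1)$, we call it *$(a,\delta)$-valid over $\Psi$* if

$$
\mathbb P_\psi(V>aR)\le\delta\qquad\text{for every }\psi\in\Psi .
$$

This is control of the false discovery proportion in the sense of [18]. It implies a false discovery rate of at most $a+\delta$.

It is convenient to replace $W_i$ by $H_i=W_i-\rho T_i$ and to put $\nu_i=\theta_i-\rho\mu_i$. In the structural model of [3] with small effects, $\nu_i$ is proportional to the confounding bias. Under any screen, $T_i,H_i,Z_i$ are independent, and

$$
H_i\sim\mathcal N(\nu_i,\sigma^2),\qquad Z_i\sim\mathcal N\{\kappa(\theta_i-\nu_i)/\rho,\,1\}. \tag{2}
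$$

The decorrelated statistic of [3] is

$$
U_i=\frac{H_i+\rho Z_i/\kappa}{v}\sim\mathcal N(\theta_i/v,1),\qquad v^2=1-\rho^2+\rho^2\frac nm . \tag{3}
$$

Its null law is the same throughout $\Psi_{\rm all}$. This is therefore the class over which an improvement should remain valid.

### 2.2 Screened populations and the pairwise benchmark

Validity concerns fixed configurations. To describe power, we let the screened pairs be a sample from a population.

**Assumption 2 (Population and asymptotic regime).**

- (B1) The triples $(T_i,\nu_i,\theta_i)$ are i.i.d. from a fixed law $\Pi$. Given these triples, the $H_i$ and $Z_i$ are independent with the laws in (2). Under $\Pi$, $T$ has a density and $\mathbb E e^{s|\theta|}<\infty$ for some $s>0$.
- (B2) We have $k\to\infty$ and $m/n\to0$, with $a$ and $\rho$ fixed. The tolerance $\delta=\delta_k$ may vary.

For example, (B1) describes the survivors when candidates with light-tailed effects are drawn independently and passed through a common screen.

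In this regime, the Benjamini–Hochberg procedure [19] applied to the statistics (3) reports $o_p(k)$ pairs. Indeed, $v\to\infty$, so the empirical distribution function $\hat F$ of the $p$-values converges uniformly, in probability, to the uniform one. The procedure has $\hat F(aR/k)\ge R/k$, which forces $(1-a)R/k=o_p(1)$.

### 2.3 A chi-square diagnostic

A simple calculation shows why pooling can help. Fix $t>h>0$ and report the set $\mathcal D=\{i:|W_i|\ge t\}$. A null pair in $\mathcal D$ has either $|\sigma\zeta_i|\ge t-h$ or $|\rho\xi_i|\ge h$. Hence

$$
V\le\#\{i:|\sigma\zeta_i|\ge t-h\}+\frac{\rho^2}{h^2}\sum_{i\in\mathcal D}\xi_i^2 . \tag{4}
$$

The first term has a known binomial law under every screen. For the second term, given the main sample, $\sum_{i\in\mathcal D}(Z_i-\kappa T_i)^2$ is noncentral chi-square with $R$ degrees of freedom and noncentrality $\kappa^2\sum_{i\in\mathcal D}\xi_i^2$. Both terms therefore have exact upper confidence limits.

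When the $\xi_i^2$ are bounded on average, the uncertainty in the second term is of order $\sqrt R\,n/m$. This is negligible relative to $R$ once $m\gg n/\sqrt R$. The bound (4) is crude, but the next section shows that its square-root dependence cannot be improved.

## 3 Moment Limits on Discovery

### 3.1 The largest compatible null probability

For an integer $d\ge0$, define

$$
\lambda_d(T,\nu)=\inf\bigl\{\mathbb E[q(\theta)^2\mid T,\nu]:\ q\text{ a real polynomial},\ \deg q\le d,\ q(0)=1\bigr\}. \tag{5}
$$

This is the Christoffel function of the conditional law of $\theta$, evaluated at zero. Since $q(\theta)^2\ge1\{\theta=0\}$, it bounds the conditional null probability using moments of order at most $2d$. In particular,

$$
\lambda_0=1,\qquad \lambda_1=\frac{\operatorname{Var}(\theta\mid T,\nu)}{\mathbb E(\theta^2\mid T,\nu)},
$$

where $0/0$ is read as $1$. As $d\to\infty$, $\lambda_d$ decreases to $\lambda_\infty=\mathbb P(\theta=0\mid T,\nu)$; see Appendix C.3.

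Because $\nu$ is not observed, we average over it. For $0\le d\le\infty$, put

$$
\ell_d(T,H)=\mathbb E\{\lambda_d(T,\nu)\mid T,H\}.
$$

Let $F_d$ be the distribution function of $\ell_d$, and define

$$
\Delta_d(r)=\int_0^r\{F_d^{-1}(u)-a\}\,du,\qquad r_d=\max\{r\in[0,1]:\Delta_d(r)\le0\}. \tag{6}
$$

Thus $r_d$ is the largest fraction of the population on which $\ell_d$ averages at most $a$. We have

$$
0=r_0\le r_1\le r_2\le\cdots\le r_\infty .
$$

The function $\ell_\infty$ is the local false discovery rate. Accordingly, $r_\infty$ is the discovery fraction of the oracle rule of Sun and Cai [20], which knows $\Pi$ and hence knows the effect of the screen. We call this rule the population oracle.

### 3.2 The discovery envelope

Two lemmas lead to the bound. The first says that validity under all screens extends to every population in which $T$ has a density.

**Lemma 1 (Transfer of validity).** *Under Assumption 1, let a procedure be $(a,\delta)$-valid over $\Psi_{\rm all}$. If the triples $(T_i,\nu_i,\theta_i)$ are i.i.d. from any law $\Pi'$ under which $T$ has a density, and $H_i,Z_i$ are generated by (2), then $\mathbb P_{\Pi'}(V>aR)\le\delta$.*

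The second supplies a population that has many null pairs but produces almost the same data.

**Lemma 2 (Least favorable population).** *Under Assumptions 1 and 2, fix an integer $d\ge0$ and $\epsilon>0$. There are a law $\Pi'$ and a constant $C$, not depending on $k,m,n$, with the following properties.*

1. *The pair $(T,\nu)$ has the same law under $\Pi'$ as under $\Pi$.*
2. *$\mathbb E\{\lambda_d-\Pi'(\theta=0\mid T,\nu)\}_+\le\epsilon$, where $\lambda_d$ is computed under $\Pi$.*
3. *For all sufficiently small $m/n$, the laws $P$ and $P'$ of the observed data under $\Pi$ and $\Pi'$ satisfy*
$$\chi^2(P\,\|\,P')\le\exp\{Ck(m/n)^{2d+2}\}-1 .$$

Both lemmas are proved in Appendix A.

**Theorem 1 (Discovery envelope).** *Suppose Assumptions 1 and 2 hold, and consider any sequence of procedures that are $(a,\delta_k)$-valid over $\Psi_{\rm all}$. Let $d\ge0$ be an integer.*

1. *If $k(m/n)^{2d+2}\to0$, then $\mathbb P_\Pi(R\ge rk)\le\delta_k+o(1)$ for every $r>r_d$.*
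2. *If $k(m/n)^{2d+2}=O(1)$ and $\delta_k\to0$, then $\mathbb P_\Pi(R\ge rk)\to0$ for every $r>r_d$.*
3. *However slowly $m/n$ tends to zero, $\mathbb P_\Pi(R\ge rk)\le\delta_k+o(1)$ for every $r>r_\infty$. This part requires only that $\mathbb P_\Pi(V>aR)\le\delta_k$.*

The proof is in Appendix B. The procedures may be designed with full knowledge of $\Pi$.

For $d=0$, the theorem rules out a positive discovery fraction when $m=O(n/\sqrt k)$ and $\delta_k\to0$, however strong the effects in the fixed population are. To see the obstacle, consider a group of pairs with common effect $\theta^*$. The same mean arises if 99% of them are null and the rest have effect $100\theta^*$. Suitable screens make the main-sample statistics agree in the two cases, and only the second moment of the external data separates them.

**Remark 1 (Control in expectation).** Suppose a procedure controls only the false discovery rate at level $a$ over $\Psi_{\rm all}$. Under the rate condition of part 1, it still has $\limsup\mathbb P_\Pi(R\ge rk)<1$ for every $r>r_d$. This is also proved in Appendix B.

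### 3.3 Two examples

Suppose first that $\theta$ takes only the values $0$ and $\theta^*$. The polynomial $1-\theta/\theta^*$ gives $\lambda_1=\lambda_\infty$. The envelope then has a single jump, from $0$ to $r_\infty$, at $m\asymp n/\sqrt k$.

For an example with infinitely many steps, let $\nu=0$, so that $\theta=\rho\mu$. Before screening, let $\mu=0$ with probability $\pi_0\in(0,1)$, and let $\mu\sim\mathcal N(0,\tau^2)$ otherwise. Apply the common screen $|T|>c$. The screen does not alter the law of $\mu$ given $T$. That law has an atom of size $p$ at zero and a normal part whose mean is $x$ standard deviations from zero, where

$$
x=\frac{\tau T}{\sqrt{1+\tau^2}},\qquad p=\left\{1+\frac{1-\pi_0}{\pi_0\sqrt{1+\tau^2}}\,e^{x^2/2}\right\}^{-1}.
$$

Expanding $q$ in the Hermite polynomials $\mathrm{He}_j$ and applying the Cauchy–Schwarz inequality gives

$$
\ell_d=\lambda_d=p+\frac{1-p}{\sum_{j=0}^d\mathrm{He}_j(x)^2/j!}. \tag{7}
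$$

At $x=4$, the coefficient of $1-p$ is about $0.059$, $0.0077$, and $0.0017$ for $d=1,2,3$.

Suppose the null proportion among the screened pairs exceeds $a$, so that $r_\infty<1$. Since $\ell_1\to0$ as $|T|\to\infty$, we have $r_1>0$. Since $\ell_{d+1}<\ell_d$ almost surely, we have $\Delta_{d+1}(r_d)<0$ for $d\ge1$. Consequently

$$
0=r_0<r_1<r_2<\cdots<r_\infty .
$$

In this population, Theorem 1 shows that no external study of size $m=nk^{-\alpha}$, with fixed $\alpha>0$, allows a procedure valid over $\Psi_{\rm all}$ with $\delta_k\to0$ to match the oracle.

## 4 A Pooled Procedure

### 4.1 Construction

The procedure forms a confidence set for the configuration. It then chooses the largest rejection region that is safe for every member of that set.

Let $\mathcal I$ be the bounded intervals $(s,t]$ with rational endpoints. Let $\mathcal G$ be the finite unions of rectangles $I\times I'$ with $I,I'\in\mathcal I$. Fix an enumeration $f_1,f_2,\ldots$ of the features

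$$
1_\Gamma(T,H),\qquad 1_I(T)\,e^{\mathrm i(yH+lU)},\qquad 1_I(T)\sin Z, \tag{8}
$$

where $\Gamma\in\mathcal G$, $I\in\mathcal I$, $y\in\mathbb Q$, and $l\in\mathbb Z$. Bounded trigonometric features are used in place of powers, so that no bound on the parameters is needed for validity. Jin [11] uses related features to estimate a nonnull proportion.

Write $\bar f_j$ for the average of $f_j$ over the $k$ pairs, and $j(\Gamma)$ for the index of $1_\Gamma$. Define

$$
b_j=2\sqrt{\frac{\log(16j^2/\delta)}{k}},\qquad N_\psi(\Gamma)=\frac1k\sum_{i:\,\theta_i=0}\mathbb P_\psi\{(T_i,H_i)\in\Gamma\}.
$$

> **Algorithm 1. Pooled MR discovery after unknown screens.**
>
> **Input:** the statistics $(T_i,W_i,Z_i)_{i\le k}$; the constants $\rho$, $m/n$, $a$, $\delta$; a class $\Psi$ of configurations.
>
> 1. Compute $H_i$, $U_i$, and the averages $\bar f_j$.
> 2. Form $\mathcal C=\{\psi\in\Psi:|\bar f_j-\mathbb E_\psi\bar f_j|<b_j\text{ for all }j\}$.
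> 3. Call $\Gamma\in\mathcal G$ *certified* if $\sup_{\psi\in\mathcal C}N_\psi(\Gamma)+b_{j(\Gamma)}\le a\bar f_{j(\Gamma)}$. The supremum over an empty set is zero.
> 4. Choose the certified region containing the most pairs, breaking ties by index, and report the pairs in it. If no region is certified, report nothing.

Since $b_j\to\infty$, only finitely many constraints and regions matter. The supremum in step 3 is lower semicontinuous in the relevant averages, so the procedure is measurable.

### 4.2 Validity

**Theorem 2 (Finite-sample validity).** *Under Assumption 1, Algorithm 1 is $(a,\delta)$-valid over its input class $\Psi$, for all $k$, $m$, and $n$.*

The proof is in Appendix C.1. It uses neither a population model nor a lower bound on the probability of passing a screen.

### 4.3 Power

**Theorem 3 (Attainment of the envelope).** *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with $\Psi=\Psi_{\rm all}$. Let $d\ge1$ be an integer with $a\ne\operatorname{ess\,inf}\ell_d$. If*

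$$
\frac{k(m/n)^{2d}}{\log(2/\delta_k)}\to\infty, \tag{9}
$$

*then $R/k\ge r_d-o_p(1)$. If (9) holds for every integer $d$ and $a\ne\operatorname{ess\,inf}\ell_\infty$, then $R/k\ge r_\infty-o_p(1)$.*

The proof is in Appendix C.3. The algorithm takes neither $d$ nor $\Pi$ as an input.

Theorems 1 and 3 meet without a gap in the rate. If $k(m/n)^{2d}\to\infty$ and $k(m/n)^{2d+2}=O(1)$, and $\delta_k\to0$ slowly enough, the optimal limiting discovery fraction is $r_d$ at every nonexceptional level. For $m=nk^{-\alpha}$ and $\delta_k=1/k$, this gives the following values.

| Exponent $\alpha$ | Optimal discovery fraction |
|---|---|
| $\alpha\ge1/2$ | $0$ |
| $1/4\le\alpha<1/2$ | $r_1$ |
| $1/6\le\alpha<1/4$ | $r_2$ |
| $1/(2d+2)\le\alpha<1/(2d)$ | $r_d$ |

The oracle fraction $r_\infty$ is attained when $m/n=k^{-o(1)}$. The pairwise benchmark of Section 2.2 has limiting fraction zero in all these cases.

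## 5 Significance Screens with Unknown Thresholds

The population in Lemma 2 uses the full freedom of $\Psi_{\rm all}$, including screens that keep a pair only when its association is underestimated. A significance test cannot act in this way. We now ask what is gained by requiring validity only over $\Psi_{\rm thr}$, where every pair still has its own unknown threshold.

Call $\Pi$ a *common-threshold population* if $(\mu,\theta)$ has some law $Q$ and, given $(\mu,\theta)$, $T$ is $\mathcal N(\mu,1)$ conditioned on $|T|>c$. The analyst knows neither $c$ nor that the thresholds agree.

**Theorem 4 (The transition for significance screens).** *Suppose Assumptions 1 and 2 hold and $\Pi$ is a common-threshold population.*

1. *If $km/\{n\log(2/\delta_k)\}\to\infty$ and $a\ne\operatorname{ess\,inf}\ell_\infty$, then Algorithm 1 with $\Psi=\Psi_{\rm thr}$ has $R/k\ge r_\infty-o_p(1)$.*
2. *Suppose $\nu=0$ and $\mu$ is symmetric about zero under $Q$. Every procedure that is $(a,\delta_k)$-valid over $\Psi_{\rm thr}$ satisfies*
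$$
\mathbb P_\Pi(R\ge1)\le\delta_k+\sqrt{\delta_k\bigl\{(\mathbb E_Q\,e^{m\mu^2/n})^k-1\bigr\}} .
$$
*In particular, if $\mu$ is sub-Gaussian, $m=O(n/k)$, and $\delta_k\to0$, then the probability of making even one discovery tends to zero.*

The proof is in Appendix D. By Theorem 1(3), the fraction in part 1 is optimal.

The reason for the improvement is Stein's identity. Each hidden threshold adds a boundary term to that identity, and all these terms have the same sign. First moments from the external study therefore reveal where the thresholds are.

The second example of Section 3.3 satisfies the population conditions of both parts. For that population, validity under significance screens permits an immediate jump from no discoveries to the oracle fraction at $m\asymp n/k$. Validity under all screens delays any positive fraction until $m\gg n/\sqrt k$, and then imposes infinitely many further steps.

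## 6 Discussion

The correction of Jia and Chen uses each external estimate only for its own pair. When many pairs are tested, the main study can choose the list and the external study can check it as a whole. In the independent Gaussian model, Theorems 1 and 3 give the first-order value of this check, and Theorem 4 shows how much cheaper it becomes when the form of the screen is known.

The results have definite limits. The procedure extracts very small signals from averages of external $z$-scores. It therefore relies on independence across pairs, on exact normality with known variances, and on equality of the associations in the two populations. We have not proved that it tolerates estimated variances or the error of the normal approximation. The impossibility results concern procedures based on the three summary statistics, and individual-level data may contain more information. Algorithm 1 is designed to establish attainability. Its constants are conservative, and we have not studied its computational cost or its performance at moderate $k$.

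Three extensions remain open: correlated phenotypes, populations whose causal fraction vanishes with $k$, and the exact power at a step when $\delta$ is held fixed.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

For $t,\nu,\theta\in\mathbb R^k$, let $\pi(t;\nu,\theta)$ be the probability that $V>aR$ when $T=t$ and $(H,Z)$ follows (2). Take each $A_i$ to be a bounded interval. Validity gives

$$
\int_{A_1\times\cdots\times A_k}\{\pi(t;\nu,\theta)-\delta\}\prod_i\phi(t_i-\mu_i)\,dt\le0,
$$

where $\phi$ is the standard normal density. By Lebesgue differentiation, $\pi(t;\nu,\theta)\le\delta$ for almost every $t$. A single exceptional null set serves for all rational $(\nu,\theta)$.

Any $(\nu,\theta)$ is a limit of rational points with the same set of null pairs, and the laws in (2) are continuous in total variation. Outside the exceptional set, the inequality therefore holds for all $(\nu,\theta)$. Under $\Pi'$, the vector $T$ avoids that set almost surely. Taking expectations proves the lemma. ∎

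### A.2 Moving mass to zero

The following is the classical construction of a Gaussian quadrature [13]. Let $G$ be a finite measure with bounded support containing at least $d+1$ points. Let $\lambda(G)$ be the minimum of $\int q^2dG$ over polynomials of degree at most $d$ with $q(0)=1$. Fix $\eta\in(0,1)$, and define

$$
w=(1-\eta)\lambda(G),\qquad L(f)=\int f\,dG-wf(0).
$$

For $\deg q\le d$ we have $\lambda(G)q(0)^2\le\int q^2dG$, and hence $L(q^2)\ge\eta\int q^2dG$. Thus $\langle p,q\rangle=L(pq)$ is an inner product on these polynomials.

Define a symmetric operator $J$ on this space by $\langle Jp,q\rangle=L(xpq)$. If $\deg p<d$, then $Jp=xp$. Hence $J^j1=x^j$ for $j\le d$, and symmetry gives

$$
\langle J^j1,1\rangle=L(x^j),\qquad 0\le j\le2d+1 .
$$

Let $G^\sharp$ be the spectral measure of $J$ at the vector $1$, plus a point mass of size $w$ at zero. Then $G^\sharp$ is a positive measure on $[-\|J\|,\|J\|]$. It has the same moments as $G$ of orders $0,\ldots,2d+1$, and

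$$
G^\sharp\{0\}\ge(1-\eta)\lambda(G).
$$

Both $\|J\|$ and $G^\sharp$, in the weak topology, depend continuously on these moments. The construction is therefore measurable.

### A.3 Proof of Lemma 2

Let $G$ be the conditional law of $\theta$ given $(T,\nu)$, and let $G_B$ be its restriction to $[-B,B]$. Take $\eta=\min(\epsilon,1)/2$ and $B'\ge B$. Whenever $G_B$ has at least $d+1$ support points and its operator satisfies $\|J\|\le B'$, replace $G$ by

$$
G'=G_B^\sharp+(G-G_B).
$$

Otherwise put $G'=G$. Keeping the law of $(T,\nu)$ unchanged defines $\Pi'$ and gives property 1.

If $G$ has at most $d$ support points, a polynomial vanishing at the nonzero ones shows that $\lambda_d=G\{0\}=G'\{0\}$. Otherwise the moment matrix $M=(\int x^{i+j}dG)_{0\le i,j\le d}$ is positive definite and $\lambda_d=1/(M^{-1})_{00}$. The moment matrices of $G_B$ converge to $M$, so $\lambda(G_B)\to\lambda_d$. In both cases,

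$$
\liminf_{B\to\infty}\lim_{B'\to\infty}G'\{0\}\ge(1-\eta)\lambda_d .
$$

All these quantities lie in $[0,1]$. By Fatou's lemma, property 2 holds after choosing $B$, and then $B'$, sufficiently large.

For property 3, fix a value of $(T,\nu)$ at which a replacement was made. Dropping the common part $G-G_B$ from the denominator can only increase the conditional chi-square divergence of $Z$. So can normalizing the two remaining parts, which have equal mass at most one. It thus suffices to compare two probability laws for $\theta$ on $[-B',B']$ whose moments agree through order $2d+1$.

Center them at their common mean and multiply by $\kappa/\rho$. This gives mean-zero variables $X,X'$ bounded by $s=2B'\kappa/|\rho|$, and $s\le1$ for small $\kappa$. Up to a common shift, the two densities of $Z$ are

$$
\phi(z)\,\mathbb E e^{zX-X^2/2}=\phi(z)\sum_{j\ge0}\frac{\mathbb EX^j}{j!}\mathrm{He}_j(z)
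$$

and the same expression with $X'$. By Jensen's inequality, the second density is at least $e^{-1/2}\phi(z)$. Orthogonality of the Hermite polynomials, as in [14, 15], bounds the divergence by

$$
e^{1/2}\sum_{j\ge2d+2}\frac{(\mathbb EX^j-\mathbb EX'^j)^2}{j!}\le18\,s^{4d+4}=C(m/n)^{2d+2}.
$$

The law of $(T,\nu,H)$ is the same in both populations, and $H$ is independent of $Z$ given $(T,\nu)$. The bound therefore holds for $(T,\nu,H,Z)$, and by data processing for $(T,H,Z)$. Finally, $1+\chi^2$ is multiplicative over independent pairs. ∎

## Appendix B. Proof of Theorem 1: The Discovery Envelope

Fix $r\in(r_d,1]$ and write $\Delta=\Delta_d(r)>0$. Take $\Pi'$ from Lemma 2 with $\epsilon=\Delta/4$. We first work under $\Pi'$. Let $\mathcal D$ be the reported set, and put

$$
L_i=\mathbb P_{\Pi'}(\theta_i=0\mid T_i,H_i,Z_i),\qquad \ell_i'=\mathbb P_{\Pi'}(\theta_i=0\mid T_i,H_i),\qquad \ell_i=\ell_d(T_i,H_i).
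$$

Given the data and any randomization, the null indicators are independent with means $L_i$. Hence $V=\sum_{i\in\mathcal D}L_i+O_p(\sqrt k)$.

Replacing $Z_i$ by an independent standard normal variable changes the law of $(T_i,H_i,\theta_i,Z_i)$ by at most $\mathbb E_{\Pi'}\min(1,\kappa|\mu|)=o(1)$ in total variation. After this replacement, every expectation in the supremum below is zero. Therefore

$$
\mathbb E|L_i-\ell'_i|=\sup_{|h|\le1}\mathbb E\bigl[h(T_i,H_i,Z_i)(1\{\theta_i=0\}-\ell_i')\bigr]\to0 .
$$

Also $\mathbb E(\ell_i-\ell_i')_+\le\Delta/4$, by properties 1 and 2 of Lemma 2 and Jensen's inequality. It follows that

$$
\frac{V-aR}{k}\ge\frac1k\sum_{i\in\mathcal D}(\ell_i-a)-\frac\Delta4-o_p(1).
$$

Let $\hat F_d$ be the empirical distribution function of the $\ell_i$. These variables lie in $[0,1]$ and have law $F_d$ under either population. The sum is smallest when $\mathcal D$ holds the $R$ smallest values, so

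$$
\frac1k\sum_{i\in\mathcal D}(\ell_i-a)\ge\int_0^{R/k}(\hat F_d^{-1}-a)\ge\Delta_d(R/k)-\int_0^1|\hat F_d-F_d| .
$$

The last integral is $o_p(1)$. Since $\Delta_d$ is convex and $\Delta_d(0)=0$, we have $\Delta_d(R/k)\ge\Delta$ whenever $R\ge rk$. Thus

$$
\mathbb P_{\Pi'}(R\ge rk,\ V-aR<k\Delta/2)\to0 . \tag{10}
$$

Lemma 1 now gives $\mathbb P_{\Pi'}(R\ge rk)\le\delta_k+o(1)$.

For any event $E$ determined by the data and the randomization, the Cauchy–Schwarz inequality gives

$$
P(E)\le P'(E)+\sqrt{P'(E)\,\chi^2(P\,\|\,P')}. \tag{11}
$$

Parts 1 and 2 follow from property 3 of Lemma 2. For part 3, derive (10) with $d=\infty$ and $\Pi'=\Pi$. No change of measure is then needed. ∎

For Remark 1, apply the proof of Lemma 1 to the conditional mean of $V/\max(R,1)$. This shows that the false discovery rate under $\Pi'$ is at most $a$. By (10), $\mathbb P_{\Pi'}(R\ge rk)\le a/(a+\Delta/2)+o(1)$, and (11) transfers this bound to $\Pi$.

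## Appendix C. Proofs of Theorems 2 and 3: The Pooled Procedure

### C.1 Proof of Theorem 2

Each feature has modulus at most one. Hoeffding's inequality, applied to real and imaginary parts, gives

$$
\mathbb P\{|\bar f_j-\mathbb E\bar f_j|\ge Mb_j\}\le4e^{-kM^2b_j^2/4}=4\left(\frac{\delta}{16j^2}\right)^{M^2}. \tag{12}
$$

With $M=1$, the true configuration $\psi$ lies in $\mathcal C$ with probability at least $1-\delta/2$.

Let $V(\Gamma)$ count the null pairs in $\Gamma$. Its mean is $kN_\psi(\Gamma)$. By the one-sided inequality, the probability that $V(\Gamma)/k>N_\psi(\Gamma)+b_{j(\Gamma)}$ for some $\Gamma$ is at most $\sum_je^{-2kb_j^2}\le\delta/2$. Outside these two exceptional events, every certified region satisfies $V(\Gamma)\le ak\bar f_{j(\Gamma)}$. ∎

### C.2 Reduction to matching configurations

Write $P_\Pi(\Gamma)=\mathbb P_\Pi\{(T,H)\in\Gamma\}$. Say that configurations $\psi_k\in\Psi$, possibly defined only along a subsequence, *match $\Pi$ to order $p$* if

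$$
\mathbb E_{\psi_k}\bar f_j-\mathbb E_\Pi\bar f_j=o(\kappa^p)\qquad\text{for each fixed }j .
$$

**Lemma 3.** *Under Assumptions 1 and 2, let $p\ge1$ and suppose $k\kappa^{2p}/\log(2/\delta_k)\to\infty$. Let $\Gamma\in\mathcal G$ and $0\le N^*<aP_\Pi(\Gamma)$. If every sequence matching $\Pi$ to order $p$ has $\limsup N_{\psi_k}(\Gamma)\le N^*$, then Algorithm 1 has $R/k\ge P_\Pi(\Gamma)-o_p(1)$.*

*Proof.* Choose $M_k\to\infty$ so slowly that $M_k\{\log(2/\delta_k)/k\}^{1/2}=o(\kappa^p)$. By (12), with probability tending to one, $\mathcal C$ lies in the deterministic set

$$
\{\psi\in\Psi:|\mathbb E_\psi\bar f_j-\mathbb E_\Pi\bar f_j|\le(M_k+1)b_j\text{ for all }j\}.
$$

Every sequence taken from these sets matches $\Pi$ to order $p$. Hence $\sup_{\psi\in\mathcal C}N_\psi(\Gamma)\le N^*+o_p(1)$. Moreover, $b_{j(\Gamma)}\to0$ and $\bar f_{j(\Gamma)}\to P_\Pi(\Gamma)$ in probability. Thus $\Gamma$ is certified with probability tending to one. ∎

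We also need suitable regions. Suppose $r_d>0$ and $a\ne\operatorname{ess\,inf}\ell_d$, where $d\le\infty$. Then $a>\operatorname{ess\,inf}\ell_d$, so convexity gives $\Delta_d<0$ on $(0,r_d)$. Since $(T,H)$ has a density, each value $\Delta_d(r)$ equals $\mathbb E\{(\ell_d-a)1_\Gamma\}$ for some Borel set $\Gamma$ of probability $r$. Borel sets can be approximated in measure by members of $\mathcal G$. Hence, for every $r<r_d$, there is $\Gamma\in\mathcal G$ with

$$
P_\Pi(\Gamma)>r,\qquad \mathbb E(\ell_d1_\Gamma)<aP_\Pi(\Gamma). \tag{13}
$$

### C.3 Proof of Theorem 3

Let $d$ be finite. There is nothing to prove if $r_d=0$, so fix $\Gamma$ as in (13). Let $\psi_k$ match $\Pi$ to order $2d$. Let $\Pi_k$ be the average over $i$ of the laws of $(T_i,\nu_i,\theta_i)$ under $\psi_k$, with expectation $\mathbb E_k$. Unmarked expectations are under $\Pi$. Put

$$
g(t,\nu)=\mathbb P\{(t,\nu+\sigma\zeta)\in\Gamma\}.
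$$

Then $N_{\psi_k}(\Gamma)=\mathbb E_k[g1\{\theta=0\}]$ and $\mathbb E(g\lambda_d)=\mathbb E(\ell_d1_\Gamma)$. By Lemma 3, it suffices to show that

$$
\limsup_k\mathbb E_k[g1\{\theta=0\}]\le\mathbb E(g\lambda_d). \tag{14}
$$

*Step 1: the marginal law.* Every open subset of the plane is an increasing union of members of $\mathcal G$. Matching of the first features in (8) therefore gives weak convergence of the law of $(T,H)$. Dividing its characteristic function by that of the Gaussian noise gives weak convergence of the law of $(T,\nu)$.

*Step 2: the moments.* Let $\mathcal A$ be the real linear span of the functions $1_I(t)\cos y\nu$ and $1_I(t)\sin y\nu$, with $I\in\mathcal I$ and $y\in\mathbb Q$. This space is closed under products. It is dense in $L^2$ of any finite measure on the plane, by continuity and uniqueness of Fourier transforms on each strip $I\times\mathbb R$.

Given $(T,\nu,\theta)$, the second feature in (8) has mean

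$$
1_I(T)\,e^{\mathrm i(y\nu+l\theta/v)}\,e^{-s^2/2},
$$

where $s^2$ is the conditional variance of $yH+lU$. This variance is nonrandom and at most $(|y|+|l|)^2$.

Put $S_v=v\sin(\theta/v)$. For $j\le2d$, $S_v^j$ is $v^j$ times a fixed linear combination of the functions $e^{\mathrm il\theta/v}$ with $|l|\le j$. Since $v\le1/\kappa$ for $\kappa\le1$, matching gives $\mathbb E_k(fS_v^j)-\mathbb E(fS_v^j)\to0$ for $f\in\mathcal A$. Also $|S_v|\le|\theta|$ and $S_v\to\theta$. By dominated convergence,

$$
\mathbb E_k(fS_v^j)\to\mathbb E(f\theta^j),\qquad f\in\mathcal A,\quad 0\le j\le2d . \tag{15}
$$

*Step 3: a polynomial bound on the null mass.* Fix $\epsilon>0$. The infimum in (5) may be restricted to rational coefficients. By dominated convergence, there is a finite list of admissible polynomials, containing the constant $1$, whose pointwise best member $p_{T,\nu}$ satisfies

$$
\mathbb E\{g\,p_{T,\nu}(\theta)^2\}\le\mathbb E(g\lambda_d)+\epsilon .
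$$

The coefficients of $\sqrt g\,p_{T,\nu}$ are bounded measurable functions of $(T,\nu)$, and the constant coefficient is $\sqrt g$. Approximate them by $q_0,\ldots,q_d\in\mathcal A$ in $L^2$ of the finite measure $B\mapsto\mathbb E\{(1+\theta^{2d})1_B(T,\nu)\}$. With $q(x)=\sum_jq_j(T,\nu)x^j$, we can arrange that

$$
\mathbb E\,q(\theta)^2\le\mathbb E(g\lambda_d)+2\epsilon,\qquad \mathbb E|g-q_0^2|\le\epsilon .
$$

Because $S_v=0$ when $\theta=0$, we have the pointwise inequality

$$
g1\{\theta=0\}\le q(S_v)^2+|g-q_0^2| .
$$

By (15), $\mathbb E_k\,q(S_v)^2\to\mathbb E\,q(\theta)^2$. The function $|g-q_0^2|$ is bounded, and it is continuous off finitely many lines $\{t=\text{constant}\}$. These lines have $\Pi$-probability zero, so Step 1 gives $\mathbb E_k|g-q_0^2|\to\mathbb E|g-q_0^2|$. The left side of (14) is therefore at most $\mathbb E(g\lambda_d)+3\epsilon$. Letting $\epsilon\downarrow0$ proves the assertion for finite $d$.

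*Step 4: the oracle limit.* Almost every conditional law $G$ of $\theta$ has an exponential moment. So does the measure $G^+$ obtained by adding a unit mass at zero. Polynomials are dense in $L^2(G^+)$: if $h$ is orthogonal to all of them, the Fourier transform of $h\,dG^+$ is analytic in a strip and has all derivatives zero at the origin, so $h=0$.

Approximating $1_{\{0\}}$ gives polynomials with $q(0)\to1$ and $\int q^2dG\to G\{0\}$. Thus $\lambda_d\downarrow\lambda_\infty$. A region satisfying (13) for $d=\infty$ therefore satisfies it for some finite $d$, and the preceding steps apply. ∎

## Appendix D. Proof of Theorem 4: Significance Screens

Let $p_{c,\mu}=\mathbb P\{|\mathcal N(\mu,1)|>c\}$. Let $K_{c,\mu}$ be the screened law, with density $\phi(t-\mu)1\{|t|>c\}/p_{c,\mu}$. It is continuous in $(c,\mu)$ in total variation. Under $K_{c,\mu}$, $|T|$ is stochastically at least as large as $|\mathcal N(\mu,1)|$.

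### D.1 Attainment

Let $\psi_k\in\Psi_{\rm thr}$ match $\Pi$ to order $1$. Let $Q_k$ be the empirical law of the triples $(c_i,\mu_i,\theta_i)$, and write $(c',\mu,\theta)$ for a generic triple. We show that $Q_k$ converges weakly to the law under which $c'=c$ and $(\mu,\theta)\sim Q$.

As in Step 1 of Appendix C.3, the average law of $(T,H)$ converges weakly. For every pair, $|T_i|>c_i$, and each of the events $|T_i|\ge|\mu_i|$ and $|H_i|\ge|\nu_i|$ has probability at least $1/2$. Hence $(Q_k)$ is tight. Let $Q'$ be a subsequential limit and $\Pi'$ the population it generates. By continuity of the kernels, $(T,H)$ has the same law under $\Pi'$ as under $\Pi$.

The third feature in (8) has average mean

$$
e^{-1/2}\int K_{c',\mu}(I)\sin(\kappa\mu)\,dQ_k .
$$

For bounded $I$, the stochastic ordering gives $\sup_{c',\mu}|\mu|^3K_{c',\mu}(I)<\infty$. Thus $K_{c',\mu}(I)\sin(\kappa\mu)/\kappa$ converges uniformly to the bounded continuous function $\mu K_{c',\mu}(I)$. Matching to order $1$ yields

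$$
\mathbb E_{\Pi'}\{\mu1_I(T)\}=\mathbb E_\Pi\{\mu1_I(T)\},\qquad I\in\mathcal I .
$$

Consequently $\mathbb E\{(T-\mu)h(T)-h'(T)\}$ is the same under both populations, for every continuously differentiable $h$ with compact support.

For odd $h$, integration by parts gives

$$
\int\{(t-\mu)h(t)-h'(t)\}\,dK_{c',\mu}(t)=h(c')\,\frac{\phi(c'-\mu)+\phi(c'+\mu)}{p_{c',\mu}} . \tag{16}
$$

Choose $h\ge0$ on $[0,\infty)$ with $h(c)=0$. The mean of (16) is zero under $\Pi$, and hence under $\Pi'$. Its right side is nonnegative, so $h(c')=0$ almost surely under $Q'$. Such an $h$ can be made positive near any point of $(0,\infty)\setminus\{c\}$. Therefore $c'\in\{0,c\}$ almost surely. If $c>0$, positive mass at $c'=0$ would give positive probability to $|T|<c$, which is impossible. Hence $c'=c$ almost surely.

On $\{|t|>c\}\times\mathbb R$, the density of $(T,H)$ under $\Pi'$ is now a Gaussian convolution of the measure $p_{c,\mu}^{-1}\,dQ'$, written in the coordinates $(\mu,\nu)$. This measure is finite because $p_{c,\mu}\ge p_{c,0}>0$. The convolution is real analytic, so its values on an open set determine it everywhere. Fourier uniqueness then shows that $(\mu,\theta)$ has law $Q$ under $Q'$. This proves the claimed convergence.

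For $\Gamma\in\mathcal G$, the function $1\{\theta=0\}\,\mathbb P_{c',\mu,\theta}\{(T,H)\in\Gamma\}$ is bounded and upper semicontinuous. The portmanteau theorem gives

$$
\limsup_kN_{\psi_k}(\Gamma)\le\mathbb E_\Pi(\ell_\infty1_\Gamma).
$$

Part 1 follows from (13) and Lemma 3 with $p=1$.

### D.2 Impossibility

By symmetry of $\mu$, the density of $T$ under $\Pi$ equals $\phi(t)w(|t|)$ almost everywhere, where

$$
w(s)=1\{s\ge c\}\int\frac{e^{-\mu^2/2}\cosh(\mu s)}{p_{c,\mu}}\,dQ .
$$

The function $w$ is nondecreasing and right-continuous, and it vanishes for $s<0$. Therefore

$$
\phi(t)w(|t|)=\int\frac{\phi(t)1\{|t|\ge c'\}}{p_{c',0}}\;p_{c',0}\,dw(c').
$$

Integrating over $t$ shows that $p_{c',0}\,dw(c')$ is a probability measure on $[0,\infty)$.

Draw the thresholds independently from this measure, and set $\mu_i=\theta_i=0$ for every pair. The resulting law $P'$ of the data is a mixture over $\Psi_{\rm thr}$. Every discovery is false under it, so validity gives $P'(R\ge1)\le\delta_k$.

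Since $\nu=0$ under $\Pi$, the pairs $(T_i,H_i)$ have the same law under $P'$ as under the true law $P$. Given $(T_i,H_i)$, the external score is standard normal under $P'$ and a mixture of the laws $\mathcal N(\kappa\mu,1)$ under $P$. We have

$$
1+\chi^2\{\mathcal N(\kappa\mu,1)\,\|\,\mathcal N(0,1)\}=e^{\kappa^2\mu^2}.
$$

Convexity and independence give $1+\chi^2(P\,\|\,P')\le(\mathbb E_Qe^{\kappa^2\mu^2})^k$, and (11) proves the stated inequality. If $\mu$ is sub-Gaussian, then $\mathbb E_Qe^{\kappa^2\mu^2}=1+O(\kappa^2)$, which gives the final assertion. ∎
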